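# Exact Testing of Graph Convolutional Networks with Limited Memory Takes Half an Epoch per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The control variate algorithm of Chen, Zhu and Song recovers the exact predictions of an $L$-layer graph convolutional network (GCN) in $L$ epochs without holding the graph in memory. We determine how far this guarantee can be improved. On undirected graphs, $\lceil L/2\rceil$ epochs suffice. Our main result is that this is optimal in the worst case. For fixed $L$ and $\gamma>0$, any algorithm that computes all predictions from $(\lceil L/2\rceil-\gamma)V$ adaptively chosen adjacency-list reads needs memory proportional to the number of edges. The bound is unconditional. It holds for a constant-width ReLU network on random subgraphs, with weighted self-loops, of any sufficiently good $V$-node expander. When every epoch uses the same node order, we also handle depths up to $\Omega(V)$: any $p\le L/4$ epochs require $\Omega(V^2/p)$ bits. In that model we further show that control variates use the optimal number of epochs, up to a constant factor, for approximate predictions of nonexpansive networks, over polynomial ranges of memory and depth.

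## 1. Introduction

A graph convolutional network (GCN) (Kipf & Welling, 2017) alternates two operations: averaging over neighbors, and a transformation of each node's representation. On a large graph the adjacency structure may be much bigger than the representations and may have to be read repeatedly from slow storage. The number of reads is then a basic measure of the cost of evaluating the network.

Neighbor sampling (Hamilton et al., 2017) lowers this cost but changes the predictions. Chen, Zhu & Song (2018) remove the error by using historical activations as a control variate (CV). Their Theorem 1 states that, with the weights frozen, CV is exact after $L$ epochs. Layer-by-layer inference, which underlies current out-of-core systems (Naman & Simmhan, 2026), also scans the graph $L$ times.

However, the sequential definition of a network does not prove that it must be evaluated sequentially. An algorithm might sketch the graph, work backward from the outputs, or cache a part of the graph chosen from earlier activations.

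In this paper, we find the optimal number of epochs. One epoch can evaluate two layers, so $\lceil L/2\rceil$ epochs are enough. For every fixed depth, we prove that saving even a constant fraction of one further epoch requires memory proportional to the number of edges. The algorithm may read nodes in any adaptive order and store anything it likes. The hard network is an ordinary ReLU GCN, and the graph can have bounded degree. We then treat growing depth, for algorithms that reuse one node order. Table 1 summarizes these results.

| Result | Access to the graph | Epochs | Memory |
|---|---|---|---|
| Chen, Zhu & Song (2018) | random minibatches | $L$ | $O(LVK)$ numbers suffice |
| Theorem 1 | any order in each epoch | $\lceil L/2\rceil$ | $O(VK)$ numbers suffice |
| Theorem 2 ($L,\gamma$ fixed, $d$ large enough) | adaptive | $\lceil L/2\rceil-\gamma$ | $\Omega(Vd)$ bits needed |
| Theorem 3 ($3\le L\le cV^{1/3}$) | one order | $\lceil L/2\rceil-1$ | $\Omega(V^2/L^3)$ bits needed |
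| Theorem 3 ($L\le cV$) | one order | $p\le L/4$ | $\Omega(V^2/p)$ bits needed |

*Table 1. Worst-case cost of exact predictions for all nodes. $K$ is the width, $d$ bounds the degree, and $c>0$ is an absolute constant.*

Finally, we ask how much can be saved by accepting an error $\varepsilon$. For nonexpansive networks, one node order, and the parameter ranges of Corollary 1, the optimal number of epochs is $\Theta(\log(1/\varepsilon)/\log V)$. The CV estimator attains it.

## 2. Backgrounds

We review the network, the control variate algorithm, our cost model, and earlier lower bounds.

### 2.1. Graph Convolutional Networks

Let $A$ be the symmetric weighted adjacency matrix of a graph on $V$ nodes. Put $\tilde A=A+I$, let $\tilde D$ be the diagonal matrix of its row sums, and let $P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. Starting from the features $H^{(0)}=X$, the network computes
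$$Z^{(l+1)}=PH^{(l)}W^{(l)},\qquad H^{(l+1)}=\sigma(Z^{(l+1)}).\tag{1}$$
Each layer has width at most $K$. *Exact testing* is the task of computing the predictions $Z^{(L)}$ at all nodes. Throughout, $h=\lceil L/2\rceil$.

### 2.2. Control Variates

CV keeps a history $\bar H^{(l)}$ for each layer and uses a sampled matrix $\hat P^{(l)}$ with mean $P$. Given current estimates $\hat H^{(l)}$, it computes
$$\hat Z^{(l+1)}=\big(\hat P^{(l)}(\hat H^{(l)}-\bar H^{(l)})+P\bar H^{(l)}\big)W^{(l)}.\tag{2}$$
The term $P\bar H^{(l)}$ uses whole rows of $P$. Hence $L$ epochs of CV read at least $LV$ rows.

### 2.3. Reads and Memory

A *read* of node $u$ returns row $u$ of $P$. An *epoch* reads every node once. For algorithms that choose their own reads, we count $V$ reads as one epoch.

An algorithm has *memory $S$* if it carries at most $S$ bits from one read to the next. Computation between reads is unrestricted. The features, weights, step counter and random coins are available for free. Predictions may be sent to a write-only output at any time.

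### 2.4. Lower Bounds for Graph Streams

The closest earlier results concern distances in edge streams. Feigenbaum et al. (2008) proved pass lower bounds for breadth-first search. Guruswami & Onak (2016) showed that deciding in $p$ passes whether two nodes are within distance $2(p+1)$ needs $V^{1+\Omega(1/p)}/p^{O(1)}$ bits. The support of $P^L$ determines distances up to $L$, so this applies to GCNs in edge streams. It requires an adversarial edge order, and its exponent tends to one as the depth grows.

Near-quadratic bounds are known for other problems. L. Chen et al. (2021) obtain $V^{2-o(1)}$ bits for reachability in $o(\sqrt{\log V})$ passes. Hidden pointer chasing gives $\tilde\Omega(V^2/p^5)$ bits for the lexicographically first maximal independent set (Assadi et al., 2019) and $\tilde\Omega(V^2/p^3)$ bits for degeneracy (Assadi et al., 2024). These results also use adversarial edge orders. Lower bounds for matrix–vector queries (Simchowitz et al., 2018) restrict what is computed from the matrix, which we do not.

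Our proof follows the round-by-round pattern of pointer chasing (Nisan & Wigderson, 1993), with a whole activation matrix as the pointer. To handle adaptive reads, we use the method of randomly coloring time segments from branching program lower bounds (Borodin et al., 1993; Beame et al., 2003). The high-moment estimate is of a kind used for two-source extractors (Raz, 2005).

## 3. Two Layers per Epoch

Since $P$ is symmetric, row $u$ tells us both what $u$ receives and where it sends. The following procedure uses the row for both purposes.

> **One epoch, given $H^{(l)}$**
> 1. Set a table $Y$ to zero.
> 2. On reading node $u$, compute $H^{(l+1)}_u=\sigma\big(\sum_vP_{uv}H^{(l)}_vW^{(l)}\big)$.
> 3. Before discarding the row, add $P_{uv}H^{(l+1)}_u$ to $Y_v$ for every $v$.
> 4. After the epoch, set $Z^{(l+2)}=YW^{(l+1)}$ and $H^{(l+2)}=\sigma(Z^{(l+2)})$.

**Theorem 1.** *For every undirected graph, every activation, and every choice of node orders, exact testing can be done in $\lceil L/2\rceil$ epochs while storing $O(VK)$ numbers.*

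*Proof.* By symmetry, the epoch ends with $Y_v=\sum_uP_{vu}H^{(l+1)}_u$. Thus Step 4 agrees with Eq. (1). If $L$ is odd, the last epoch only computes $PH^{(L-1)}W^{(L-1)}$. ∎

This is the familiar one-pass computation of a product $M^\top Mx$ from the rows of $M$, with a nonlinearity inserted. It does the same arithmetic as layer-by-layer inference. Our main contribution is the proof that it cannot be improved.

## 4. Theoretical Results

We describe one family of hard inputs and state two theorems about it. The first allows arbitrary access at fixed depth. The second allows growing depth with one node order.

### 4.1. The Hard Inputs

Fix a simple $d$-regular *host graph* $\Gamma$ on $V$ nodes, known to the algorithm. Let $\lambda$ be the largest absolute value of its adjacency eigenvalues after one copy of $d$ is removed. Put $\Delta=d+1$.

Draw an independent uniform bit $m_{uv}=m_{vu}$ for each host edge, and set $m_{uv}=0$ for all other pairs. Define
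$$\tilde A_{uv}=m_{uv}\quad(u\ne v),\qquad \tilde A_{uu}=\Delta-\sum_vm_{uv}.$$
So we keep a random half of the edges and equalize the degrees with self-loops, which gives $P=\tilde A/\Delta$. Draw $X$ uniformly from $\{0,1\}^{V\times K}$, and set every $W^{(l)}=\Delta I$.

Let $\sigma$ be any activation that maps each nonnegative integer to a nonnegative integer of the same parity. The predictions are then integers. We call an output entry *correct* if its error is less than $1/2$. Two choices of $\sigma$ are of interest.

- **ReLU.** By homogeneity, we may equally use $W^{(l)}=I$ and error less than $\Delta^{-L}/2$. Theorem 1 uses $O(VKL\log\Delta)$ bits.
- **$\sigma(z)=\sin^2(\pi z/2)$.** This activation is smooth and Lipschitz, and every hidden activation is a bit. Theorem 1 uses $O(VK\log\Delta)$ bits at every depth.

### 4.2. Arbitrary Access

**Theorem 2.** *For every $L\ge1$ and $\gamma\in(0,1)$ there are a width $K$ and a constant $c>0$ with the following property. Suppose that the host satisfies $\lambda\le cd$. Let a randomized algorithm have memory $S\le cVd$ and make at most $(\lceil L/2\rceil-\gamma)V$ adaptive reads. Then, with probability at least $1-2^{-V}$, more than $cV$ of its output entries are incorrect.*

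The complete graph is a suitable host for large $V$. So is a random regular graph of sufficiently large constant degree, with high probability (Friedman, 2008). In the latter case, the required accuracy does not depend on $V$.

Theorems 1 and 2 give a sharp threshold. At fixed $L$ and $\gamma$, $O(\log d)$ bits per node suffice for $\lceil L/2\rceil$ epochs, while saving $\gamma$ epochs requires $\Omega(d)$ bits per node. The lower bound covers random reshuffling, neighbor expansion, importance sampling, clustering and caching. The proof is in Appendix C.

### 4.3. Deep Networks

The constants in Theorem 2 deteriorate very quickly with $L$. When the order is reused, the dependence becomes polynomial and width one is enough.

**Theorem 3.** *Let $\Gamma$ be complete and $K=1$. Let a randomized algorithm with memory $S$ run for $p\ge1$ epochs in one node order, chosen independently of the input. Suppose that an integer $k\ge2$ satisfies*
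$$p\le\Big(1-\frac1k\Big)\Big\lceil\frac L2\Big\rceil,\qquad L\le\frac V{1024k},\qquad \max\{S,V\}\le\frac{V^2}{2048k^2p}.$$
*Then all its output entries are correct with probability at most $2^{-V/(32k)}$.*

Taking $k=h$ and $k=2$ gives the last two rows of Table 1. In particular, consider the second activation of Sec. 4.1 and memory $CV\log V$, for a large constant $C$. The optimal number of epochs in one order is then $\Theta(L)$ for all depths up to $V/\log V$. The proof is in Appendix B.

Both proofs reduce the network modulo two. Suppose that a set $T$ of nodes goes unread for a while, and that the contribution of its internal edges to the next layer is unknown. One layer later, this uncertainty reaches another set $T'$. A small memory cannot have prepared the action of the edges inside $T'$ on so many possible inputs, so their contribution is unknown as well. Each stretch of reads that misses a large set therefore advances the computation by at most two layers.

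## 5. Handling Approximate Predictions

For ReLU networks with unit weights, our lower bounds require an accuracy that is exponentially small in $L$. We now show that this requirement is necessary.

Call an instance *nonexpansive* if:

- $P$ is symmetric and nonnegative with unit row sums;
- $\sigma$ is 1-Lipschitz and $\sigma(0)=0$;
- the weights have spectral norm at most one;
- the rows of $X$ have Euclidean norm at most one.

All true activations and predictions then lie in the unit ball.

We run CV as follows. Initially $\bar H^{(0)}=X$ and the other histories are zero. During an epoch, compute every $P\bar H^{(l)}$. For each node $u$ and each layer, also store $D$ independent samples from the distribution in row $u$ of $P$. Their empirical distribution is row $u$ of $\hat P^{(l)}$. After the epoch, apply Eq. (2) to all layers in order, starting from $\hat H^{(0)}=X$ and projecting each new activation or prediction onto the unit ball. Then replace the histories by the new activations.

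**Proposition 1.** *For a nonexpansive instance and $D\ge8L$, after $p$ epochs in any orders,*
$$\mathbb E\|\hat Z^{(L)}-Z^{(L)}\|_F^2\le V(4L/D)^p.$$
*The algorithm stores $O(LVK)$ numbers and $LVD$ node indices.*

**Corollary 1.** *Fix $\zeta\in(0,1/2)$ and let $V$ be sufficiently large. Suppose that*
$$V^{1+\zeta}\le S\le V^{2-\zeta},\qquad L\le V^{\zeta/4},\qquad V^{-L}\le\varepsilon\le1/V.$$
*Consider nonexpansive width-one ReLU networks of depth at most $L$, read in one node order. The worst-case number of epochs needed to obtain all predictions within $\varepsilon$, with probability $2/3$ and memory $S$, is $\Theta_\zeta(\log(1/\varepsilon)/\log V)$.*

Both statements are proved in Appendix D.

## 6. Conclusions

At fixed depth, the $L$-epoch guarantee for exact testing can be improved to $\lceil L/2\rceil$ epochs. In the worst case it cannot be improved further without memory proportional to the number of edges. For approximate testing in the range of Corollary 1, control variates are optimal up to a constant factor.

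Our bounds concern predictions at all nodes and do not address training. We have not proved a polynomial dependence on $L$ when the order changes between epochs, and we do not claim that the factor $L^3$ in Table 1 is tight.

## A. A Communication Bound

### A.1. Reduction Modulo Two

In Appendices A–C, linear algebra is over $\mathbb F=\mathbb F_2$. Let $M=\tilde A\bmod2$, $x_0=X$, and $x_{t+1}=Mx_t$. Thus
$$(Mx)_u=\Delta x_u+\sum_vm_{uv}(x_u+x_v).$$
Since $\sigma$ preserves parity, $Z^{(L)}\equiv x_L$.

With $VK$ extra bits, an algorithm can retain the parity of the integer nearest to each output entry. We may therefore assume that it has memory $S+VK$ and that its final state contains a guess of $x_L$. Correct entries give correct parities. We also fix the random coins, since our bounds hold for every value of them.

For a node set $T$, define the random operator $M_T$ on $\mathbb F^{T\times K}$ by
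$$(M_Tx)_u=\sum_{v\in T}m_{uv}(x_u+x_v).$$
Knowing $M_T$ is equivalent to knowing the edge bits inside $T$.

Fix $k\ge2$ disjoint sets $T_1,\dots,T_k$, each of size $n$. Write $N=nK$ and $M_i=M_{T_i}$. Let $\omega$ consist of $X$ and the bits of all edges not contained in a single $T_i$. Write $x[T]$ for the rows of $x$ in $T$, and put $y_t^i=M_i\,x_t[T_i]$. Extending $y_t^i$ by zero, we have
$$x_{t+1}=M_0x_t+\sum_{i=1}^ky_t^i,\tag{3}$$
where $M_0$ is determined by $\omega$. For $i\ne j$, the $T_i\times T_j$ block of $M_0$ is $C_{ij}=(m_{uv})_{u\in T_i,v\in T_j}$.

In a *protocol*, player $i$ knows $\omega$ and $M_i$. The players broadcast fixed-length messages in a fixed sequence of turns. The output is a function of $\omega$ and the messages. Player $i$ can simulate a read of any node outside $\bigcup_{j\ne i}T_j$.

### A.2. Spreading

Fix an integer $q\ge1$ and a number $\rho>0$. We call $T$ *$(a,b)$-spreading* if the following holds. Let $\mu$ be any nonnegative measure on $\mathbb F^{T\times K}$ with total mass at most one and $\max_x\mu(x)\le2^{-a}$. For each $x$, let $\Lambda(x)$ be any set of at most $2^b$ matrices. Then
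$$f(M_T)=\sum_x\mu(x)\,\mathbf 1[M_Tx\in\Lambda(x)]\quad\text{satisfies}\quad\mathbb Ef^q\le\rho^q.$$
By Jensen's inequality, every set $R$ with $\Pr[M_T\in R]\ge2^{-B'}$ then satisfies
$$\mathbb E[f\mid M_T\in R]\le\big(2^{B'}\mathbb Ef^q\big)^{1/q}\le2^{B'/q}\rho.\tag{4}$$

We will verify spreading through the expansion
$$\mathbb Ef^q=\sum_{x^1,\dots,x^q}\ \prod_i\mu(x^i)\cdot\Pr[M_Tx^i\in\Lambda(x^i)\text{ for all }i].$$
Suppose that each $x^i$ is classified as *good* or *bad* according to $x^1,\dots,x^i$, with two properties:

- Given any predecessors, the bad choices have $\mu$-mass at most $\rho_1$.
- For a sequence with $g$ good terms, the probability in the expansion is at most $\rho_2^g$.

Summing over $x^q,x^{q-1},\dots,x^1$ in turn gives
$$\mathbb Ef^q\le(\rho_1+\rho_2)^q.\tag{5}$$

### A.3. Two Layers per Interval

**Proposition 2.** *Suppose that each player sends at most $B$ bits, and that the turns can be cut into $h=\lceil L/2\rceil$ consecutive intervals, possibly empty, in each of which some player is silent. Let $b_0=N$ and $\kappa\ge0$. Suppose that every $T_i$ is $(b_{s-1}-\kappa K,\,b_s)$-spreading for $s=1,\dots,h$. Put $B'=B+(L+1)N$, and let $\mathcal C$ be the event that $\dim\ker C_{ij}\le\kappa$ for all $i\ne j$. Then*
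$$\Pr[\text{output}=x_L\text{ and }\mathcal C]\le h\big(2^{B'/q}\rho+2^{-N}\big)+2^{\kappa K-b_h}.$$

*Proof.* Let interval $s$ consist of turns $\tau_{s-1}+1,\dots,\tau_s$, with $\tau_0=0$, and let $j_s$ be silent in it. We may assume $j_s\ne j_{s+1}$. Otherwise, merge the two intervals and append an empty interval at the end, with a silent player different from its predecessor's.

For the actual input, let $R_i(\tau,t)$ be the set of values $M_i'$ that satisfy both of the following:

- They reproduce player $i$'s messages through turn $\tau$, given $\omega$ and the actual preceding messages.
- They satisfy $M_i'x_{t'}[T_i]=y^i_{t'}$ for all $t'<t$.

This set does not change with $\tau$ while $i$ is silent. Define the event
$$G_s:\qquad\frac{|R_{j_s}(\tau_{s-1},2s-1)|}{|R_{j_s}(\tau_{s-1},2s-2)|}\le2^{-b_s}.$$
It says that the actual value of $y^{j_s}_{2s-2}$ is unlikely given the earlier information.

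*The first interval.* Let $\mu$ be the uniform law of $x_0[T_{j_1}]$. Let $\Lambda(x)$ contain the values that $M_{j_1}x$ takes with probability greater than $2^{-b_1}$. There are at most $2^{b_1}$ such values, so Eq. (4) gives $\Pr[\neg G_1]\le\rho$.

*Conditioning.* Fix $s$, and write $j=j_s$, $t=2s-2$ and $\tau=\tau_s$. Let the record $\mathcal R$ consist of:

- $\omega$ and the first $\tau$ messages;
- $y^l_{t'}$ for every player $l$ and all $t'<t$;
- $y^l_t$ and $y^l_{t+1}$ for every $l\ne j$.

By Eq. (3), the record determines $x_0,\dots,x_t$, and it determines $x_{t+1}$ outside $T_j$. Induction over the turns and over the layers shows that the inputs producing this record form the product
$$R_j(\tau,t)\times\prod_{l\ne j}R_l(\tau,t+2).$$
Given $\mathcal R$, the operators are therefore independent and uniform on these sets.

Player $j$ is silent in interval $s$. So, given $\mathcal R$, the event $G_s$ says exactly that $y^j_t$ takes a value of conditional probability at most $2^{-b_s}$. For any $i\ne j$, Eq. (3) gives
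$$x_{t+1}[T_j]=y_t^j+z,\qquad x_{t+2}[T_i]=C_{ij}y_t^j+z',$$
where $z$ and $z'$ are determined by $\mathcal R$. The record also determines whether $\mathcal C$ holds. When it does, the map $y\mapsto C_{ij}y$ has fibers of size at most $2^{\kappa K}$. Hence, for every $x$,
$$\Pr[x_{t+1}[T_j]=x,\ G_s\mid\mathcal R]\le2^{-b_s},\qquad\Pr[x_{t+2}[T_i]=x,\ G_s\mid\mathcal R]\le2^{\kappa K-b_s}.\tag{6}$$

*The next interval.* Suppose $s<h$. Take $i=j_{s+1}$ and $R=R_i(\tau,t+2)$, and assume $\mathcal C$. Let $\mu(x)$ be the second probability in Eq. (6). Let $\Lambda(x)$ contain the values that $M'x$ takes with probability greater than $2^{-b_{s+1}}$, for $M'$ uniform on $R$.

Given $\mathcal R$, both $x_{t+2}[T_i]$ and $G_s$ depend only on $M_j$, so they are independent of $M_i$. Therefore
$$\Pr[G_s,\ \neg G_{s+1}\mid\mathcal R]=\frac1{|R|}\sum_{M'\in R}f(M').$$
By Eq. (4), this is at most $2^{B'/q}\rho$ whenever $R$ has density at least $2^{-B'}$ among all values of $M_i$.

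To bound the chance of a smaller density, fix $\omega$ and all operators other than $M_i$. The record is then determined by player $i$'s messages and by $y^i_0,\dots,y^i_{t+1}$. Since $t+2\le L$, the possible sets $R$ partition the values of $M_i$ into at most $2^{B+LN}$ parts. The parts of density below $2^{-B'}$ have total probability at most $2^{-N}$. Thus
$$\Pr[\mathcal C,\ G_s,\ \neg G_{s+1}]\le2^{B'/q}\rho+2^{-N}.$$

*The output.* For $s=h$, the record determines the output, and $L$ equals $t+1$ or $t+2$. Eq. (6) gives
$$\Pr[\text{output}=x_L,\ \mathcal C,\ G_h]\le2^{\kappa K-b_h}.$$
Adding the bounds proves the proposition. ∎

## B. Proof of Theorem 3

**Lemma 1.** *If $\Gamma$ is complete and $K=1$, every set $T$ of size $n$ is $(a,b)$-spreading with $\rho=2^{q-a}+2^{b+q-n}$.*

*Proof.* The operator $M_T$ is uniform on the space of symmetric matrices that annihilate the all-ones vector $\mathbf 1$. Call $x^i$ bad if it lies in $U=\operatorname{span}(\mathbf 1,x^1,\dots,x^{i-1})$. Since $\dim U\le q$, the bad choices have mass at most $2^{q-a}$.

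Suppose that $x=x^i$ is good. Choose $v\in U^\perp$ with $v^\top x=1$. For any $w\in U^\perp$, the symmetric matrix
$$vw^\top+wv^\top+(w^\top x)vv^\top$$
annihilates $U$ and maps $x$ to $w$. So, given $M_Tx^1,\dots,M_Tx^{i-1}$, the vector $M_Tx$ is uniform on an affine space of dimension at least $n-q$. It lies in $\Lambda(x)$ with conditional probability at most $2^{b+q-n}$. Now apply Eq. (5). ∎

*Proof of Theorem 3.* Fix the order. Let $T_1,\dots,T_k$ be consecutive blocks of $n=\lfloor V/k\rfloor\ge V/(2k)$ nodes. The last player also handles the leftover nodes, whose rows are determined by $\omega$.

The players simulate the algorithm by broadcasting its state after each block. There are $pk\le h(k-1)$ turns, so they can be cut into $h$ intervals of at most $k-1$ turns. Each such interval has a silent player.

Each player sends $B=p(S+V)$ bits. The hypotheses give
$$B\le n^2/256,\qquad L+1\le n/256,\qquad k\le n/1024.$$
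In particular, $n\ge512$ and $B'\le n^2/128$.

Take $q=\lfloor n/8\rfloor\ge n/16$, $\kappa=n/8$, and $b_1=\dots=b_h=n/2$. Lemma 1 with $a=3n/8$ verifies the spreading hypotheses with $\rho=2^{1-n/4}$. Hence $2^{B'/q}\rho\le2^{1-n/8}$.

Each $C_{ij}$ is a uniform $n\times n$ matrix, so $\mathbb E|\ker C_{ij}|\le2$. Markov's inequality gives $\Pr[\neg\mathcal C]\le k^22^{1-n/8}$. By Proposition 2, the success probability is at most
$$(2k^2+3h+1)2^{-n/8}\le n^22^{-n/8}\le2^{-n/16}\le2^{-V/(32k)}.\qquad∎$$

## C. Proof of Theorem 2

We use two published inequalities.

- **Expander mixing** (Alon & Chung, 1988). For node sets $U,U'$, the number of adjacent ordered pairs in $U\times U'$ is at least $d|U||U'|/V-\lambda\sqrt{|U||U'|}$.
- **Generalized Hölder inequality** (Finner, 1992). Let $f_u$ be nonnegative functions of independent random variables, with each variable used by at most $\Delta$ of the functions. Then $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^\Delta)^{1/\Delta}$.

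A simple graph with an edge has an eigenvalue at most $-1$. Thus $\lambda\le cd$ implies $V>d\ge1/c$, and decreasing $c$ makes both $d$ and $V$ as large as we need.

### C.1. Spreading and Rank in an Expander

**Lemma 2.** *Let $\beta,\delta\in(0,1)$ and $\eta=\beta^2\delta/768$. Suppose that $\lambda\le\eta d$ and $qK\le\eta d$. Then every set $T$ of size $n\ge\delta V$ is $((1-\eta)N,(1-\beta)N)$-spreading with $\rho=2^{1-\eta N}$, where $N=nK$.*

*Proof.* Put $\theta=\beta\delta/16$, so that $\eta=\theta\beta/48$. Order $T$ arbitrarily. Call $u\in T$ *rich* if it has at least $\theta d$ later host neighbors in $T$. The set $Y$ of the other nodes of $T$ spans at most $\theta d|Y|$ edges. Expander mixing gives
$$|Y|\le(2\theta+\lambda/d)V\le3\theta V\le\beta n/4.$$

List the $qK$ columns of $x^1,\dots,x^q$ in order. For a rich node $u$ and a column $\xi$, the *local vector* is $(\xi_u+\xi_v)_v$, where $v$ ranges over the later host neighbors of $u$ in $T$. Call the pair $(u,\xi)$ *stale* if this vector lies in the span of the local vectors at $u$ of all preceding columns. Otherwise call it *fresh*. Call $x^i$ bad if its columns have more than $\beta N/4$ stale pairs. A good $x^i$ then has at least $(1-\beta/2)N$ fresh pairs.

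*Good terms.* Each fresh pair $(u,\xi)$ defines a linear form $(M_T\xi)_u$ in the edge bits. We claim that all these forms are linearly independent. In a nonempty sum of them, let $u$ be the last node that appears. An edge from $u$ to a later node can occur only in the summands belonging to $u$. The coefficients of these edges therefore form a nonempty sum of fresh local vectors at $u$, which is nonzero.

It follows that any prescribed values of $M_Tx^i$, for $g$ good indices $i$, occur with probability at most $2^{-g(1-\beta/2)N}$. A union bound over their lists shows that we may take $\rho_2=2^{-\beta N/2}$.

*Bad terms.* Fix the predecessors of $x^i$, and draw its columns uniformly, one at a time. The local vector at a rich node is uniform in a space of dimension at least $\theta d$. Given the preceding columns, the pair is therefore stale with probability at most $2^{qK-\theta d}\le2^{-\theta d/2}$.

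Each coordinate of the column affects at most $\Delta\le2d$ of these events. For rich $u$, let $f_u=2^{\theta/4}$ if the pair at $u$ is stale, and $f_u=1$ otherwise. Then
$$\mathbb Ef_u^\Delta\le1+2^{\theta d/2}2^{-\theta d/2}=2.$$
Apply Finner's inequality to each column in turn. The total number $J$ of stale pairs of $x^i$ satisfies $\mathbb E2^{\theta J/4}\le2^{N/d}$. Since $1/d\le\eta$, Markov's inequality gives
$$\Pr[J>\beta N/4]\le2^{N/d-\theta\beta N/16}\le2^{-2\eta N}.$$
The measure $\mu$ is at most $2^{\eta N}$ times the uniform measure, so we may take $\rho_1=2^{-\eta N}$. Eq. (5) finishes the proof. ∎

**Lemma 3.** *Let $\alpha\in(0,1)$ and $\lambda\le\alpha^2d$. For disjoint sets $T,T'$ of equal size $n$, the matrix $C=(m_{uv})_{u\in T',v\in T}$ satisfies*
$$\Pr[\dim\ker C>2\alpha V]\le2^{V-\alpha^2dV}.$$

*Proof.* Expose the rows one at a time. Let $\mathcal K\subseteq\mathbb F^T$ be the common kernel of the exposed rows, and let $U$ be the set of unexposed rows. Continue while $\dim\mathcal K>2\alpha V$ and $|U|>\alpha V$.

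At each step, choose a set $I$ of $\dim\mathcal K$ coordinates onto which $\mathcal K$ projects bijectively. By expander mixing, some $u\in U$ has at least
$$d|I|/V-\lambda\sqrt{|I|/|U|}\ge2\alpha d-\lambda/\sqrt\alpha\ge\alpha d$$
host neighbors in $I$. Expose that row. It is uniform on the host neighbors of $u$ in $T$, and the projection of $\mathcal K$ onto them has dimension at least $\alpha d$. So it fails to reduce $\dim\mathcal K$ with conditional probability at most $2^{-\alpha d}$.

If $\dim\ker C>2\alpha V$, the process exposes at least $n-\alpha V$ rows and reduces the dimension fewer than $n-2\alpha V$ times. It therefore has more than $\alpha V$ failures. A union bound over the at most $2^V$ sets of failing steps proves the lemma. ∎

### C.2. From Adaptive Reads to Protocols

Set
$$k=h+1,\qquad g=\lceil4h^2/\gamma\rceil,\qquad\delta=\frac{\gamma}{8hk^{g+1}},\qquad r=\lceil gk/\delta^2\rceil,\qquad n=\lceil\delta V\rceil.$$
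Pad the algorithm to exactly $\lfloor(h-\gamma)V\rfloor$ reads. Cut its time steps into $h$ intervals of at most $(1-\gamma/h)V+1$ reads. For large $V$, each interval can be cut further into $r$ segments of at most $V/r+1$ reads.

A *plan* consists of disjoint sets $T_1,\dots,T_k$ of size $n$ and an assignment of segments to players, such that no segment of interval $s$ is assigned to player $s$. There are at most $(k+1)^Vk^{hr}$ plans. An execution *follows* a plan if nodes of $T_i$ are read only in segments assigned to $i$.

**Lemma 4.** *For sufficiently large $V$, every execution follows some plan.*

*Proof.* Let $U_k$ be the set of nodes read at most $g$ times. It omits at most $hV/g\le\gamma V/(4h)$ nodes. For $s\le h$, let $U_s$ consist of the nodes of $U_k$ that are not read in interval $s$. For large $V$, all $k$ sets have size at least $\gamma V/(2h)$.

Give each node and each segment an independent uniform color in $\{1,\dots,k\}$. Let $T_s'$ contain the nodes $u\in U_s$ such that $u$, and every segment that reads $u$, has color $s$. These sets are disjoint, and
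$$\mathbb E|T_s'|\ge k^{-g-1}|U_s|\ge4\delta V.$$
The membership indicators of two distinct nodes are independent unless some segment reads both. For $V\ge2r$, this gives
$$\operatorname{Var}|T_s'|\le V\big(1+g(V/r+1)\big)\le2gV^2/r\le2\delta^2V^2/k.$$
By Chebyshev's inequality, $\Pr[|T_s'|<2\delta V]\le1/(2k)$. So some coloring makes every $|T_s'|\ge2\delta V\ge n$.

Choose $T_s\subseteq T_s'$ of size $n$, and assign the segments by color. A segment of color $s$ in interval $s$ reads no node of any $T_i$. Reassign each such segment to player $k$. ∎

Each plan defines a protocol. The player assigned to a segment simulates it and broadcasts the resulting state. If the algorithm requests a node in another player's set, the simulating player substitutes a fixed default row. The protocol agrees with the algorithm on every input whose execution follows the plan. Player $s$ is silent in interval $s$, and each player sends at most $B=hr(S+VK)$ bits.

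### C.3. Choice of Constants

Put $\beta_h=1/2$. For $s=h,\dots,1$, define
$$\eta_s=\beta_s^2\delta/768,\qquad\beta_{s-1}=\eta_s/2.$$
Let $\eta=\eta_1$, the smallest of the $\eta_s$, and let $\alpha=\eta\delta/4$. These constants depend only on $L$ and $\gamma$. Next choose $K$ so that
$$\eta\delta K/2\ge\log_2(k+1)+3.$$
The constant $c$ is chosen last, small enough for each requirement below.

Fix a plan. Take
$$b_s=(1-\beta_s)N\quad(1\le s\le h),\qquad\kappa=\eta n/2,\qquad q=\lfloor\eta d/K\rfloor\ge\eta d/(2K).$$
With $b_0=N$, we have $b_{s-1}-\kappa K\ge(1-\eta_s)N$ for every $s$. Lemma 2 therefore verifies the spreading hypotheses of Proposition 2, with $\rho=2^{1-\eta N}$.

Since $S\le cVd$ and $1/d\le c$, for small $c$ we have
$$B'\le c\big(hr+(hr+L+1)K\big)Vd\le\eta^2\delta Vd/4\le q\eta N/2.$$
Also $\kappa\ge2\alpha V$. By Proposition 2 and Lemma 3, the protocol of this plan outputs $x_L$ with probability at most
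$$(3h+1)2^{-\eta\delta KV/2}+k^22^{V-\alpha^2dV}.$$

By Lemma 4, the algorithm's probability of guessing $x_L$ is at most $(k+1)^Vk^{hr}$ times this quantity. Our choice of $K$ makes the product at most $2^{-2V}$ once $d$ and $V$ are sufficiently large.

The same bound holds after any fixed matrix is added to the guess. For small $c$, at most $2^V$ matrices in $\mathbb F^{V\times K}$ have at most $cV$ nonzero entries. A union bound over these error patterns shows that the guess has at most $cV$ wrong parities with probability at most $2^{-V}$. This proves Theorem 2. ∎

## D. Proofs for Approximate Predictions

*Proof of Proposition 1.* Treat the last layer as having the identity activation. Let $e_l=\mathbb E\|\hat H^{(l)}-H^{(l)}\|_F^2/V$ after the current epoch, and let $\bar e_l$ be the same quantity before it.

The matrix $\hat P^{(l)}$ is independent of $\hat H^{(l)}$ and $\bar H^{(l)}$. For any fixed $Y$, the error $(\hat P^{(l)}-P)Y$ has mean zero, and
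$$\mathbb E\|(\hat P^{(l)}-P)Y\|_F^2\le\frac1D\sum_{u,v}P_{uv}\|Y_v\|^2=\frac{\|Y\|_F^2}D.$$
Multiplication by $P$ or $W^{(l)}$, the activation, and the projection are all nonexpansive. The projection also fixes the true activations. Taking $Y=\hat H^{(l)}-\bar H^{(l)}$ in Eq. (2), we obtain
$$e_0=0,\qquad e_{l+1}\le e_l+\frac2D(e_l+\bar e_l).\tag{7}$$
Let $e=\max_le_l$ and $\bar e=\max_l\bar e_l$. Summing Eq. (7) gives $e\le(2L/D)(e+\bar e)$, and so $e\le(4L/D)\bar e$. Initially $\bar e\le1$, which proves the bound. ∎

*Proof of Corollary 1.* Put $\ell=\log(1/\varepsilon)/\log V\in[1,L]$.

For the upper bound, take $D=\lceil V^{\zeta/2}\rceil$, so that $4L/D\le V^{-\zeta/5}$. Round stored numbers toward zero with precision $\nu$. All stored numbers lie in $[-1,1]$, so this adds $O(\nu)$ to the right side of Eq. (7). After $p$ epochs, the expected total squared error is at most
$$V^{1-p\zeta/5}+O(VL\nu).$$
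This is at most $\varepsilon^2/3$ for some $p=O(\ell/\zeta)$ and $\log(1/\nu)=O(L\log V)$. Markov's inequality gives the required success probability. The memory is $O(VL(D+L)\log V)\le V^{1+\zeta}$ bits.

For the lower bound, one epoch is always necessary, because the predictions depend on $P$. This settles the case $\ell<5$. Otherwise, use the complete host, unit weights, and depth $L'=\lfloor\ell\rfloor-1$. This instance is nonexpansive and has $\Delta=V$. Since $\varepsilon<V^{-L'}/2$, an answer within $\varepsilon$ is correct in the sense of Sec. 4.1. For large $V$, the hypotheses of Theorem 3 hold with $k=2$ and every $1\le p\le L'/4$. Hence more than $L'/4=\Omega(\ell)$ epochs are necessary. ∎
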